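# MUTUAL INHIBITION WITH TRANSMISSION DELAYS: UTILITY MAXIMIZATION AND RESPONSE-TIME

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks which mutual inhibition circuits can reach a decision when signals take time to travel. It studies firing-rate networks of three or more neurons with constant inputs, additive inhibition of arbitrary strengths, arbitrary positive delays, and continuous nondecreasing frequency–current curves with a threshold. A network is called decisive if, for a dense set of inputs, activity ends up confined to a neuron that does not depend on the past.

A circuit is decisive for all sufficiently small membrane time constants, which may differ across neurons, if and only if three conditions hold. The curves are linear above threshold, inhibition equals leak up to a change of units, and the delays are distances along a line up to a shift of each neuron's clock. Such a circuit maximizes a utility for all time constants, however long the line.

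For balanced circuits of $n$ randomly placed neurons, the common time constant above which decisiveness is guaranteed is zero on a line without synaptic latency, and of order $n$ otherwise. On a line with instantaneous neurons, the worst-case response time is the largest pairwise response time, up to one round trip. With independent logistic or Gaussian utilities and random positions, it obeys Hick's law.

## *1. Introduction*

A neural foundation for choice theory has to show that a brain arrives at the alternative it values most. Showing that this alternative is a steady state is only part of the task, because a network with delayed feedback may never settle.

Valdes-Edwards and Valdes-Prieto (2023), henceforth VV, propose such a foundation. They reduce integrate-and-fire neurons to a mutual inhibition (MI) network with delays. They argue that natural selection favors a "central case" in which all relative inhibitions equal one, and prove that its steady state maximizes utility in competition with inaction. They follow the approach to that state for two neurons only. With three it can fail. Give three neurons equal delays and inputs $(3,2,2)$, and start them from rest. Their frequencies alternate forever between $(3,2,2)$ and $(0,0,0)$.

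This paper determines which circuits escape that failure. It assumes no maximization, no linearity of the frequency–current curves, and no geometry. It asks only that the organism end up with at most one action, independent of its past, whenever its neurons are fast enough. Theorem 1 shows that this leaves a single design, up to units and clocks: the central case, with the neurons strung along a line. Since that design maximizes, utility maximization is a consequence of decisiveness.

The remainder is organized as follows. Section 2 reviews the evidence and earlier results. Section 3 classifies the decisive circuits and measures the cost of leaving the line. Section 4 translates the classification into the language of choice theory and derives response times. Section 5 concludes. All proofs are in the appendices.

## *2. The evidence and earlier results to be accounted for*

Delays in selection circuits can be large. For the avian isthmic circuit, Brandt and Wessel (2007) report delays near 15 milliseconds and membrane time constants that may be as short as a few milliseconds. Time constants also change with background activity (Destexhe et al., 2003). It is therefore natural to hold the wiring fixed and let them vary.

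Without delays, winner-take-all networks are well understood (e.g., Xie et al., 2002). The balance between leak and inhibition is familiar from the leaky competing accumulator (Usher & McClelland, 2001; Bogacz et al., 2006). Hick's (1952) law has been obtained in competitive networks through the accumulation of noisy evidence (Usher et al., 2002; Kriener et al., 2020).

Delayed inhibition has long been known to cause oscillations (Coleman & Renninger, 1976; Hadeler & Tomiuk, 1977; see also Ermentrout, 1992). Marcus and Westervelt (1989) and Marcus et al. (1990) relate the critical value of a common delay to the eigenvalues of the weight matrix. The linear scaling in Theorem 2 is anticipated by their analysis in that case. The standard global convergence theorems need either short delays (Ye et al., 1994) or weak coupling (Campbell, 2001). Distance-dependent and more general delays have been studied in neural fields, mainly through local stability (Atay & Hutt, 2004; Parks & Kilpatrick, 2026). We know of no earlier characterization of the delay patterns under which a winner-take-all network works.

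Several ideas used below come from other fields. The wave energy in Appendix B is that of delayed teleoperation (Anderson & Spong, 1989; Niemeyer & Slotine, 1991). The passage from exclusion to optimization in Appendix A has a counterpart in evolutionary theory (Gyllenberg & Service, 2011). Appendix C uses the equivariant degree method for periodic orbits (Fuller, 1967; Ize & Vignoli, 2003). The final embedding step in Appendix D goes back to Menger (1928).

## *3. Neuronal model of choice with delays*

### *3.1. The framework: potential, frequency and delay*

There are $n\ge3$ neurons, one for each action. Neuron $i$ has potential $v_i$, measured from its threshold, and frequency $f_i$:

$$\tau_i\dot v_i(t)=-v_i(t)+U_i-\sum_{j\ne i}k_{ji}f_j(t-\varepsilon_{ji}),\qquad f_i=F_i(v_i).\tag{1}$$

The terms are as follows:

- $U_i\in\mathbb R$ is a constant input, net of the threshold.
- $F_i:\mathbb R\to[0,\infty)$ is continuous and nondecreasing, and vanishes exactly on $(-\infty,0]$.
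- $k_{ji}\ge0$ and $\varepsilon_{ji}>0$ are the strength and delay of the inhibition sent from $j$ to $i$.
- $\tau_i>0$ is the membrane time constant.

We call $(F,k,\varepsilon)$ a *circuit*, and a circuit with its time constants a *network*. Each continuous history determines a unique bounded solution. Starting *from rest* means starting from the zero history.

Write $[v]_+=\max(v,0)$. The *central case* is $F_i(v)=[v]_+$ and $k_{ji}=1$. Setting $\tau_i=0$ there gives the model of VV,

$$f_i(t)=\Big[U_i-\sum_{j\ne i}f_j(t-\varepsilon_{ji})\Big]_+,\qquad t\ge0,\tag{2}$$

for which we allow any bounded nonnegative history.

### *3.2. Decisiveness: the circuits that can choose*

An input $U$ is *resolved* if there is a neuron $i$ such that, from every history, $f_j(t)\to0$ for all $j\ne i$. A network is *decisive* if the resolved inputs are dense in $\mathbb R^n$. Nothing is said about which neuron should win.

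A network *maximizes* with weights $c_i>0$ if the following holds from every history, whenever the list $(0,c_1U_1,\dots,c_nU_n)$ has a unique largest entry. If that entry is $0$, all neurons are silent after a finite time. If it is $c_iU_i$, then $f_i(t)\to F_i(U_i)$ and all other neurons are silent after a finite time.

**Theorem 1:** For a circuit with $n\ge3$, the following are equivalent.

(a) There is $\tau_0>0$ such that the network is decisive for all $(\tau_1,\dots,\tau_n)\in(0,\tau_0)^n$.

(b) There are numbers $\alpha_i,c_i>0$ and $x_i,h_i\in\mathbb R$ such that, for all $j\ne i$,

$$F_i(v)=\alpha_i[v]_+,\qquad k_{ji}\alpha_j=\frac{c_j}{c_i},\qquad \varepsilon_{ji}=|x_i-x_j|+h_i-h_j.\tag{3}$$

(c) There are weights $c_i>0$ with which the network maximizes for all positive time constants.

**Proof:** See Appendices A to D.

Replacing $v_i(t)$ by $c_iv_i(t+h_i)$ turns (3) into the central case with $\varepsilon_{ji}=|x_i-x_j|$. We call this a *line circuit*, and write $L=\max_{i,j}|x_i-x_j|$ for its length. On a line, inhibition travels as two waves whose energy escapes at the ends. Any other pattern of delays can amplify an oscillation.

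***Remark 1***: Two neurons always satisfy the delay condition in (3). This is why the two-neuron analysis of VV meets no obstacle.

### *3.3. The cost of leaving the line*

Condition (3) is demanding. Even a synaptic latency added to distances on a line violates it. A circuit can compensate with slow neurons, and the next theorem says how slow they must be.

Consider the central case with a common time constant $\tau$. Draw positions $X_1,X_2,\dots$ independently from a nonatomic distribution with compact support in a Euclidean space. Set $\varepsilon_{ji}=\varepsilon_0+|X_i-X_j|$, with latency $\varepsilon_0\ge0$. Let $\tau_n^*$ be the smallest nonnegative number such that the network of the first $n$ neurons is decisive for every $\tau>\tau_n^*$.

**Theorem 2:** If $\varepsilon_0=0$ and the support lies on a line, then $\tau_n^*=0$ almost surely. In every other case there are constants $C_1,C_2>0$ such that, almost surely, $C_1n\le\tau_n^*\le C_2n$ for all large $n$.

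**Proof:** See Appendix E.

The same geometry governs the original model of VV. There, failure can occur from rest.

**Theorem 3:** In (2), let the delays be the distances between distinct points of a Euclidean space.

(a) The network maximizes with unit weights if and only if the points are collinear.

(b) Suppose three of the points form a nondegenerate triangle whose sides have rational ratios. There is $\eta>0$ with the following property. If their inputs are positive, the smallest of them exceeds $1-\eta$ times the largest, and all other inputs are negative, then the solution from rest does not converge.

**Proof:** See Appendix G.

## *4. Relabeling and Two Applications*

### *4.1. Relabeling*

VV write the summed feedforward input to neuron $i$ as an expected utility, times a weight, minus a cost. Multiplying by $c_i$ changes only the weight and the cost. Given that reading of the inputs, Theorem 1 says that every circuit satisfying (a) follows their neural utility rule. It selects the largest $c_iU_i$ if this is positive, and is inactive if all are negative. An unavailable action can be represented by a negative input, so choice is transitive and consistent across menus.

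VV leave concave frequency–current curves to future research. Theorem 1 shows that, within (1), they are incompatible with decisiveness.

### *4.2. Response times*

Take a line circuit with a unique best input $U_*>0$ at position $x_*$. For (2), let $RT$ be the supremum, over all histories, of the times at which some rival still fires. This is the time after which the choice is final, whatever the organism was doing before.

**Theorem 4:** (a) In (2), if at least one rival has a positive input, then

$$\left|RT-\max_{j\ne *,\ U_j>0}(\varepsilon_{*j}+\varepsilon_{j*})\frac{U_*}{U_*-U_j}\right|\le2L.\tag{4}$$

(b) In (1), with any positive time constants, the solution from rest satisfies

$$\int_0^\infty\sum_j(U_*-U_j)f_j(t)\,dt\le\tfrac12U_*^2(\tau_*+L).\tag{5}$$

**Proof:** See Appendix F for (a) and Appendix B for (b).

The expression being maximized in (4) is the leading term of the two-neuron formula of VV. Rivals therefore do not add up, and only the hardest pairwise comparison matters. Inequality (5) bounds the total activity spent on wrong actions, weighted by the utility lost. The bound depends neither on the number of rivals nor on their inputs.

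### *4.3. Random utilities and Hick's law*

Let the $n$ inputs be independent draws, constant during a decision, from a continuous distribution that is unbounded above. Assume that $H(u)=-\log\Pr(U>u)$ is differentiable for large $u$, and that $uH'(u)/H(u)\to\beta\in(0,\infty)$. The logistic distribution has $\beta=1$ and the Gaussian has $\beta=2$. Let the positions be independent draws from a nonatomic distribution on a bounded interval, independent of the inputs.

**Theorem 5:** In (2) on this line, as $n\to\infty$,

$$\frac{RT}{\log n}\ \longrightarrow\ 2\beta\max_{j\ge2}\frac{|X_j-X_1|}{\log(\Gamma_j/\Gamma_1)}\quad\text{in distribution}.\tag{6}$$

Here the $X_j$ are independent positions, and $\Gamma_1<\Gamma_2<\cdots$ are the points of an independent unit-rate Poisson process. The limit is almost surely positive and finite.

**Proof:** See Appendix F.

Thus every quantile of $RT$ grows like $\log n$. No evidence is accumulated and no threshold is adjusted to $n$. The logarithm appears because the relative gap between the best utilities shrinks like $1/\log n$.

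## *5. Concluding remarks*

Within the class (1), the ability to decide at high speed determines the response curves, the inhibition strengths and the geometry. The circuit that remains maximizes utility. For circuits with latency, or spread over two or three dimensions, the results are a limitation: a guarantee of decisiveness requires time constants that grow with the number of alternatives.

The failures behind Theorems 1 and 2 occur for certain time constants, on an open set of inputs, and from certain histories. We do not prove that those oscillations attract other solutions. Failure from rest is proved only in Theorem 3(b). Extending it to positive time constants, and to spiking neurons with explicit interneurons, is a natural next step.

## *Appendix A: Steady states determine the curves and the strengths*

**Lemma 1:** A decisive network satisfies the first two conditions in (3).

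**Proof:** Put $\psi_{ij}(u)=k_{ij}F_i(u)$. Call $i$ *dominant* if $U_i>0$ and $U_j\le\psi_{ij}(U_i)$ for all $j\ne i$. This says that there is a steady state in which exactly neuron $i$ is active.

A steady state always exists, by Brouwer's theorem on $\prod_i[0,F_i(U_i)]$. It has an active neuron if some input is positive. Hence a resolved input with a positive entry has exactly one dominant neuron. Below, unnamed neurons receive negative inputs. The inequalities are strict, so each construction gives an open set of unresolved inputs.

Fix $u>0$ and $U_i=u$. If $\psi_{ji}(\psi_{ij}(u))<u$, take $U_j$ slightly above $\psi_{ij}(u)$. Then no neuron is dominant. If $\psi_{ji}(\psi_{ij}(u))>u$, then $\psi_{ij}(u)>0$, and $U_j$ slightly below it makes both dominant. Therefore $\psi_{ij}$ and $\psi_{ji}$ are mutually inverse increasing bijections of $(0,\infty)$.

Now take three distinct neurons, and suppose $\psi_{li}\psi_{jl}\psi_{ij}(u)<u$. Choose $U_j$ slightly above $\psi_{ij}(u)$, and $U_l$ slightly above $\psi_{jl}(U_j)$. Then $U_i>\psi_{li}(U_l)$, so no neuron is dominant. The opposite inequality gives the same situation for the reversed cycle. Hence $\psi_{jl}\psi_{ij}=\psi_{il}$, that is,

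$$k_{jl}F_j(k_{ij}y)=k_{il}y\qquad\text{for all }y>0.$$

So $F_j(v)=\alpha_j[v]_+$. The numbers $K_{ij}=k_{ij}\alpha_i$ satisfy $K_{ij}K_{ji}=1$ and $K_{ij}K_{jl}=K_{il}$. Setting $c_1=1$ and $c_i=K_{i1}$ gives $K_{ij}=c_i/c_j$. QED.

Multiplying $v_i$ and $U_i$ by $c_i$ now yields the central case, which is assumed in all remaining appendices.

## *Appendix B: Convergence on a line*

We prove that (b) implies (c) in Theorem 1, together with (5). After shifting clocks, the circuit is a line circuit with $x_1<\dots<x_n$. If all inputs are negative, then $\limsup v_i\le U_i<0$ and we are done. Otherwise let $U_*>0$ be the unique best input, and put $\Delta_i=U_*-U_i$.

Let $\bar f_i$ equal $U_*$ for the winner and $0$ for its rivals, and put $y=f-\bar f$. Define the two waves and their energy by

$$A(x,t)=\sum_{x_j<x}y_j(t-x+x_j),\qquad B(x,t)=\sum_{x_j>x}y_j(t+x-x_j),\qquad W=\tfrac12\int_{x_1}^{x_n}(A^2+B^2)\,dx.$$

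Neuron $i$ receives $A_i=A(x_i,t)$ and $B_i=B(x_i,t)$. It sends on $A_i+y_i$ and $B_i+y_i$. Put $R_i=A_i+B_i+y_i$. Summing the flows into and out of each gap between neurons gives

$$\dot W=\tfrac12\sum_i\big[(A_i+y_i)^2-A_i^2+(B_i+y_i)^2-B_i^2\big]-\tfrac12(R_1^2+R_n^2)\le\sum_iy_iR_i.$$

Equation (1) reads $\tau_i\dot v_i=-\Delta_i-R_i+[-v_i]_+$. Define

$$E=W+\sum_i\tau_i\int_{\bar f_i}^{v_i}\big([u]_+-\bar f_i\big)\,du\ \ge0.$$

Since $y_i[-v_i]_+\le0$ and $\Delta_iy_i=\Delta_if_i$, we obtain

$$\dot E\le-\sum_i\Delta_if_i.$$

Each rival's frequency is therefore integrable. It is also Lipschitz, so it tends to zero. By (1), $v_*\to U_*$, and then $v_j\to-\Delta_j<0$ for each rival. The rivals are thus silent after a finite time.

From rest, $E(0)=\frac12U_*^2(L+\tau_*)$, which gives (5). Finally, (c) implies (a), because inputs without ties are dense. QED.

## *Appendix C: From linear instability to indecision*

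Consider $m\ge2$ neurons with time constants $\theta T_i$, where $\theta>0$ and $T=\operatorname{diag}(T_i)$ is positive. With $\varepsilon_{ii}=0$, define

$$G(s)_{ij}=e^{-s\varepsilon_{ji}},\qquad P(\lambda,s)=\det(\lambda T+G(s)),\qquad\chi(\omega,\theta)=P(\mathrm i\omega\theta,\mathrm i\omega).$$

The roots of $P(\cdot,s)$ are uniformly bounded for $\operatorname{Re}s\ge0$. They tend to the numbers $-1/T_i$ as $\operatorname{Re}s\to+\infty$. A *crossing* is a zero of $\chi$ with $\omega,\theta>0$.

**Lemma 2:** Only finitely many crossings have $\theta$ in a given compact subset of $(0,\infty)$.

**Proof:** At such crossings $\omega$ is bounded. By conjugation, $P(\lambda,s)$ and $P(-\lambda,-s)$ have a common root $\lambda$ at $s=\mathrm i\omega$. Their resultant in $\lambda$ is an entire function of $s$.

Suppose it vanishes identically. Then the two polynomials have a nonconstant monic common factor with meromorphic coefficients. The roots of this factor are bounded in both half-planes, so its coefficients are constant by Liouville's theorem. A constant common root is negative by letting $s\to+\infty$, and positive by letting $s\to-\infty$. This is impossible.

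So only finitely many $\omega$ occur. For each of them, $\chi(\omega,\cdot)$ is a nonzero polynomial. QED.

The *index* of a crossing is the winding number of $\chi$ around it.

**Lemma 3:** Suppose $T^{-1}G(s)$ has an eigenvalue with nonpositive real part for some $s$ with $\operatorname{Re}s>0$. Then there are crossings of nonzero index with arbitrarily small $\theta$.

**Proof:** Moving $s$ to the right, we find a real $\gamma$ and $s_0$ with $\operatorname{Re}s_0>0$ such that $P(\mathrm i\gamma,s_0)=0$. The function $P(\mathrm i\gamma,\cdot)$ is not identically zero. Choose a closed disc $K$ around $s_0$, inside the open right half-plane, on whose boundary it does not vanish.

Let $N(\theta)<\infty$ count the zeros of $s\mapsto P(\theta s,s)$ in the open right half-plane. Fix a small $\eta>0$. By almost periodicity, every sufficiently long real interval contains an $h$ with $|e^{-\mathrm ih\varepsilon_{ji}}-1|<\eta$ for all $i,j$. If also $|\theta h-\gamma|<\eta$ and $\theta$ is small, Rouché's theorem gives a zero of $P(\theta s,s)$ in $K+\mathrm ih$. The last condition allows an interval of length $2\eta/\theta$ for $h$. Hence $N(\theta)\to\infty$ as $\theta\to0$.

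The Taylor coefficients of $P(\theta s,s)$ at $s=0$ are polynomials in $\theta$. Its order of vanishing there is thus constant for small $\theta>0$, and no zeros enter through the origin. By the argument principle, $N$ can then change only at crossings. Across a given value of $\theta$, it changes by twice the sum of their indices, up to sign. Since $N$ is unbounded, the claim follows. QED.

Linear instability describes the neighborhood of a tie, whereas decisiveness ignores ties. The next lemma bridges this gap.

**Lemma 4:** If $(\omega^*,\theta^*)$ is a crossing of nonzero index, the network fails to be decisive for values of $\theta$ arbitrarily close to $\theta^*$.

**Proof:** Take $\omega^*$ to be the largest frequency with nonzero index at $\theta^*$. For $\mu=(\omega,\theta)$ and integers $\nu\ge1$, put

$$M_\nu(\mu)=\mathrm i\nu\omega\theta T+G(\mathrm i\nu\omega).$$

By Lemma 2, there is an arbitrarily small closed rectangle $\mathcal R$ around $\mu^*=(\omega^*,\theta^*)$ on which every $M_\nu$ is invertible, except possibly at $\mu^*$. Around its boundary, $\det M_1$ has nonzero winding number, and $\det M_\nu$ has winding number zero for $\nu\ge2$.

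*Step 1: an auxiliary equation.* Let $\xi$ be a $2\pi$-periodic, square-integrable, $\mathbb R^m$-valued function of mean zero. All norms use normalized measure. Given $\delta=(\delta_2,\dots,\delta_m)$ with positive entries, define

$$w_1=0,\qquad w_j=[\sigma_j-\xi_j]_+\quad(j\ge2),$$

where $\sigma_j$ is the unique constant for which $w_j$ has mean $\delta_j$. Put $w=0$ when $\delta=0$. The map $(\xi,\delta)\mapsto w$ commutes with translations. It is continuous into $L^1$, because

$$\|w_j-w_j'\|_1\le2\|\xi_j-\xi_j'\|_1+|\delta_j-\delta_j'|.$$

In terms of Fourier coefficients, consider

$$M_\nu(\mu)\hat\xi_\nu+\big(G(\mathrm i\nu\omega)-I\big)\hat w_\nu=0\quad(\nu\ge1),\qquad\|\xi\|_2=1.\tag{C1}$$

We have $|\hat w_\nu|\le|\delta|$, and $\|M_\nu^{-1}\|\le C/\nu$ on $\mathcal R$ for large $\nu$. So solutions with bounded $\delta$ lie in a compact subset of $L^2$.

Let $\mathcal R'\subseteq\mathcal R$ be a rectangle with $\mu^*$ in its interior. On $\partial\mathcal R'$ the bound on $M_\nu^{-1}$ holds for all $\nu\ge1$. Consequently there is $b(\mathcal R')>0$ such that

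$$\text{every solution with }\mu\in\partial\mathcal R'\text{ has }|\delta|\ge b(\mathcal R').\tag{C2}$$

*Step 2: solutions give unresolved inputs.* Take a solution with $|\delta|\le1$. Since $\sigma_j\le\delta_j$, we have $0\le w_j\le\delta_j+|\xi_j|$. Then (C1) bounds $\|\xi'\|_2$, and hence $\|\xi\|_\infty$ and $|\sigma_j|$, uniformly. Set

$$v_1(t)=\xi_1(\omega t)+Z,\qquad v_j(t)=\xi_j(\omega t)-\sigma_j\quad(j\ge2),$$

with any $Z>\|\xi_1\|_\infty$. Then $[v_i(t)]_+=v_i(t)+w_i(\omega t)$ for every $i$. By (C1), the quantity

$$\theta T_i\dot v_i+v_i+\sum_{j\ne i}[v_j(t-\varepsilon_{ji})]_+$$

is constant. Taking means, we see that $v$ solves (1) with inputs

$$U_1=Z+\sum_{j\ge2}(\delta_j-\sigma_j),\qquad U_j=U_1-\delta_j.$$

Neuron 1 always fires. Some other neuron fires periodically, since otherwise $v_1$, and then all of $v$, would be constant. So this input is unresolved. Now vary $Z$ and multiply the solution by positive constants. We get a constant $\kappa_0>0$, uniform over the solutions considered, such that all inputs

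$$U_1>0,\qquad U_j=U_1(1-\kappa\delta_j),\qquad0<\kappa\le\kappa_0,\tag{C3}$$

are unresolved at this $\theta$.

*Step 3: existence.* We claim that, for every $\delta$ and $\mathcal R'$, one of the following holds:

- (C1) has a solution for $\delta$ with $\mu\in\mathcal R'$;
- for some $r\in(0,1]$, it has a solution for $r\delta$ with $\mu\in\partial\mathcal R'$.

By compactness and (C2), whose proofs also apply after truncation, it suffices to show this with $\xi$ and the equations restricted to $1\le\nu\le J$.

The coefficients then lie on a sphere in $\mathbb C^{mJ}$. Translation acts on coordinate $l$ with a weight $\nu_l\in\{1,\dots,J\}$. Parametrize this sphere by the normalization of $(z_l^{\nu_l})_l$, with $|z|=1$. The left side of (C1) becomes a section of $\bigoplus_l\mathcal O(\nu_l)$ over $\mathcal R'\times\mathbb{CP}^{mJ-1}$. The real rank of this bundle equals the dimension of the base. If both alternatives fail, homotopy in $r$ shows that the section at $r=0$ has relative Euler number zero.

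At $r=0$ the section is given by the matrices $M_\nu$. Loops in $GL_m(\mathbb C)$ are classified by the winding number of the determinant. Keeping the matrices invertible on the boundary, we can therefore deform $M_\nu$ to $I$ for $\nu\ge2$, and $M_1$ to $\operatorname{diag}(\zeta(\mu),1,\dots,1)$. Here $\zeta$ has at least one zero, and its zeros are nondegenerate with equal signs. Up to a positive factor, the section is now

$$\big(\zeta(\mu)z_1,\ z_2^{\nu_2},\dots,z_{mJ}^{\nu_{mJ}}\big).$$

Each zero of $\zeta$ contributes $\prod_l\nu_l$ to the Euler number, with the same sign. The total is nonzero, which proves the claim.

*Step 4: an open set of inputs at one value of $\theta$.* Let $\mathcal B$ be the set of positive $\delta$ with $|\delta|<\min(1,b(\mathcal R))$. If (C1) has a solution in $\mathcal R$ with $\theta=\theta^*$ for every $\delta\in\mathcal B$, then (C3) contains an open set and we are done.

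Otherwise, compactness gives a closed ball $O\subset\mathcal B$ and a small $\rho>0$ such that there is no solution with $\delta\in O$ and $\mu\in\mathcal R'=\mathcal R\cap\{|\theta-\theta^*|\le\rho\}$. By Step 3, each $\delta\in O$ has a solution for some $r\delta$ on $\partial\mathcal R'$. By (C2), $r\ge r_0$ for a fixed $r_0>0$, and the solution is not on $\partial\mathcal R$. So it has $\theta=\theta^*+\rho$ or $\theta=\theta^*-\rho$.

These two possibilities define closed subsets that cover $O$, and one of them has interior. At the corresponding $\theta$, the inputs (C3) with $\delta$ in that subset and $\kappa\le r_0\kappa_0$ are unresolved. They contain an open set. QED.

## *Appendix D: The geometry of the delays*

We complete the proof that (a) implies (b) in Theorem 1. Neurons with negative inputs and nonpositive histories stay silent. So every subnetwork of a decisive network is decisive. By Lemmas 3 and 4, every subset of neurons has the following property:

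**(S)** For every positive diagonal $T$ and every $s$ with $\operatorname{Re}s>0$, all eigenvalues of $T^{-1}G(s)$ have positive real part.

For three neurons, let $a,b\le c$ be the three round-trip delays $\varepsilon_{ij}+\varepsilon_{ji}$. Let $p,q$ be the total delays around the triangle in the two directions. Then $p+q=a+b+c$.

**Lemma 5:** For three neurons, (S) implies $p=q=c=a+b$.

**Proof:** The determinant of $G$ is

$$D(s)=1-e^{-as}-e^{-bs}-e^{-cs}+e^{-ps}+e^{-qs}.$$

By (S), $\operatorname{Re}\operatorname{tr}(G^{-1}T)>0$ for every positive diagonal $T$. Hence each diagonal entry of $G^{-1}$ has nonnegative real part. One such entry is $(1-e^{-cs})/D(s)$. Its reciprocal also has nonnegative real part in the right half-plane, so its residues at $s=2\pi\mathrm i\nu/c$ are real and nonnegative. With $\zeta_x=e^{-2\pi\mathrm ix/c}$, this says

$$u_\nu:=\zeta_p^\nu+\zeta_q^\nu-\zeta_a^\nu-\zeta_b^\nu\ge0\qquad(\nu\in\mathbb Z).$$

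Note that $\zeta_p\zeta_q=\zeta_a\zeta_b$.

*Case 1: $u_1>0$.* A nonzero, nonnegative, finite combination of characters has positive mean, since the mean bounds every coefficient. So $\zeta_p$ or $\zeta_q$ equals 1, say $\zeta_p$. Then

$$u_1=(1-\zeta_a)(1-\zeta_b)=-4\sin(\pi a/c)\sin(\pi b/c)\,e^{-\pi\mathrm i(a+b)/c}.$$

Positivity forces $a+b=c$. Now $p+q=2c$ and $p$ is a positive multiple of $c$, so $p=q=c$.

*Case 2: $u_1=0$.* The pairs $\{\zeta_p,\zeta_q\}$ and $\{\zeta_a,\zeta_b\}$ have equal sums and products, so they coincide. Since $p,q>0$ and $a,b\le c$, we may relabel so that $p=a$ and $q=b+c$. Then $D=(1-e^{-bs})(1-e^{-cs})$.

Give $T$ the entries $1/a$, $2/b$, $1/c$ at the neurons opposite the round trips $a,b,c$. As $s\to0$, locally uniformly in $\rho$,

$$s^{-2}P(\rho s,s)\to bc+4\rho+\Big(\frac2{ab}+\frac2{bc}+\frac1{ac}\Big)\rho^2.$$

The discriminant is $16-4(2c/a+2+b/a)<0$, so the limit has a nonreal root $\rho_0$. By Hurwitz's theorem, $T^{-1}G(s)$ has an eigenvalue $-(\rho_0+o(1))s$. Let $s\to0$ along a ray with $\operatorname{Re}s>0$ and $\operatorname{Re}(\rho_0s)>0$. This contradicts (S), so Case 2 does not occur. QED.

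Since $p=q$ in every triangle, the numbers $(\varepsilon_{ji}-\varepsilon_{ij})/2$ sum to zero around every triangle. They therefore have the form $h_i-h_j$. Put $d_{ij}=(\varepsilon_{ij}+\varepsilon_{ji})/2$. Then $G(s)$ is diagonally similar to $(e^{-sd_{ij}})$. In every triple, the largest $d$ is the sum of the other two.

Label the neurons so that $d_{12}$ is maximal, and put $x_j=d_{1j}$, with $x_1=0$. Then $d_{2j}=d_{12}-x_j$. Suppose $d_{jl}\ne|x_j-x_l|$ for some pair. The triples $\{1,j,l\}$ and $\{2,j,l\}$ force

$$d_{jl}=x_j+x_l=d_{12}.$$

On the four neurons $1,2,j,l$, the vector $(1,1,-1,-1)$ is then an eigenvector of $(e^{-sd})$, with eigenvalue

$$(1-e^{-sx_j})(1-e^{-sx_l})\sim x_jx_ls^2.$$

This has negative real part for small $s$ with argument $\pi/3$, contradicting (S). Hence $d_{jl}=|x_j-x_l|$ for all pairs, and Theorem 1 is proved. QED.

## *Appendix E: The critical time constant*

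The collinear case of Theorem 2 follows from Theorem 1.

*Upper bound.* This is a standard short-delay argument, as in Ye et al. (1994). Let $\bar\varepsilon$ bound the delays, and put $\Phi=\frac12(\sum_if_i)^2-\sum_iU_if_i$. For almost every large $t$,

$$\dot\Phi=-\tau|\dot f|^2+\sum_{i\ne j}\dot f_i(t)\int_{t-\varepsilon_{ji}}^t\dot f_j(u)\,du.$$

Integrate and use $2|xy|\le x^2+y^2$. Since $\Phi$ is bounded, $\dot f$ is square-integrable whenever $\tau>(n-1)\bar\varepsilon$. Every limit of time translates of the solution then has constant $f$, and is a steady state.

In a steady state, every input is at most $\sum_jf_j$, with equality for active neurons. Without ties, only the best neuron can be active. So the network is decisive, and $\tau_n^*\le(n-1)\bar\varepsilon$.

*Lower bound.* Choose one point $z_1$ of the support if $\varepsilon_0>0$. Choose three noncollinear points $z_1,z_2,z_3$ of the support if $\varepsilon_0=0$. Put

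$$G^0(s)_{ab}=e^{-s(\varepsilon_0+|z_a-z_b|)}.$$

There are a positive diagonal $T$ and a rectangle $\mathcal R\subset(0,\infty)^2$ such that $\det(\mathrm i\omega\theta T+G^0(\mathrm i\omega))$ is nonzero on $\partial\mathcal R$ and has nonzero winding number there. For three points, this follows from Lemmas 5 and 3. For one point, take $T=1$ and use the nondegenerate zero at $\omega=\pi/(2\varepsilon_0)$, $\theta=1/\omega$. By perturbing and rescaling $T$, we may assume that each $1/T_a$ is an integer.

Fix a small $r>0$. By the law of large numbers, almost surely for large $n$ we can select $m/T_a$ neurons within distance $r$ of each $z_a$. Here $m$ is an integer at least a fixed positive multiple of $n$.

For these neurons write $G(\mathrm i\omega)/m=Q+Q'$, where $Q$ has entry $G^0_{ab}(\mathrm i\omega)/m$ for each pair drawn from clusters $a$ and $b$. On $\mathcal R$ we have $\|Q'\|\le C(r+1/m)$. The matrix $Q$ is unitarily equivalent to $T^{-1/2}G^0T^{-1/2}\oplus0$. Thus $(\mathrm i\omega\theta I+Q)^{-1}$ is bounded on $\partial\mathcal R$, uniformly in $m$.

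For small $r$ and large $m$, it follows that $\det(\mathrm i\omega m\theta I+G(\mathrm i\omega))$ has the same nonzero winding number. So it has a zero of nonzero index inside $\mathcal R$. Lemma 4 gives a common time constant, at least $m\min_{\mathcal R}\theta$, for which the network is not decisive. QED.

## *Appendix F: Response times and Hick's law*

**Proof of Theorem 4(a):** Put $d_j=|x_j-x_*|$, $\Delta_j=U_*-U_j$, and

$$\Lambda=\max_{j\ne *,\ U_j>0}\frac{2d_j}{\Delta_j}.$$

Define $A_i,B_i$ as in Appendix B, with $f$ in place of $y$. For $t\ge0$, equation (2) says

$$A_i+f_i=\max(A_i,U_i-B_i),\qquad B_i+f_i=\max(B_i,U_i-A_i).$$

Follow the leftward wave from the right end to the winner. For $t\ge2L$ this gives

$$B_*(t)=\max_{x_j>x_*}[U_j-A_j(t-d_j)]_+,$$

where an empty maximum is zero. Also,

$$A_j(t-d_j)\ge(A_*+f_*)(t-2d_j)\ge U_*-\min\big(B_*(t-2d_j),U_*\big).$$

Therefore

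$$B_*(t)\le\max_{x_j>x_*,\ U_j>0}\big[\min\big(B_*(t-2d_j),U_*\big)-\Delta_j\big]_+.$$

Let $g(t)=[U_*-(t-2L)/\Lambda]_+$. For $t<2L$ we have $\min(B_*,U_*)\le g$. For each rival in the maximum, $g(t-2d_j)-\Delta_j\le g(t)$. Induction in steps of $\min_j2d_j$ yields $B_*\le g$ for $t\ge2L$. So all rivals on the right are silent after $\Lambda U_*+2L$. The left side is symmetric.

For the lower bound, let $j$ attain $\Lambda$. For $-L\le t<\Lambda U_j$, set

$$f_j(t)=U_j-t/\Lambda,\qquad f_*(t)=[t+d_j]_+/\Lambda,$$

and set all other frequencies to zero. Since $\Delta_j=2d_j/\Lambda$, the equations for $j$ and the winner hold when $t\ge0$. Any other neuron $l$ receives inhibition at least

$$U_j+\frac{d_j-d_l+|x_l-x_j|}{\Lambda}\ge U_*-\frac{2d_l}{\Lambda}.$$

This is at least $U_l$ if $U_l>0$, so $l$ stays silent. Thus $RT\ge\Lambda U_j\ge\Lambda U_*-2L$. QED.

**Proof of Theorem 5:** Order the inputs as $U_{(1)}>U_{(2)}>\cdots$. Their positions remain independent draws, independent of the values. For each fixed $J$, the variables $ne^{-H(U_{(j)})}$, $j\le J$, converge jointly in distribution to the $\Gamma_j$. Hence

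$$\log n\cdot\log\frac{H(U_{(1)})}{H(U_{(j)})}\longrightarrow\log\frac{\Gamma_j}{\Gamma_1}.$$

The derivative of $\log H$ with respect to $\log u$ tends to $\beta$. By the mean value theorem, jointly for $2\le j\le J$,

$$\log n\cdot\frac{U_{(1)}-U_{(j)}}{U_{(1)}}\longrightarrow\frac1\beta\log\frac{\Gamma_j}{\Gamma_1}.$$

Divide (4) by $\log n$. The terms with $j\le J$ converge to those in (6). The remaining terms are bounded by a variable that converges in distribution to $C/\log(\Gamma_J/\Gamma_1)$, with $C$ independent of $J$. This tends to zero as $J\to\infty$, which proves (6) and the finiteness of the limit. Positivity follows from $X_1\ne X_2$ almost surely. QED.

## *Appendix G: Triangles of instantaneous neurons*

Collinear networks maximize by Theorem 4(a); the cases with at most one positive input are immediate. For the rest of Theorem 3, take a nondegenerate triangle and give all other neurons negative inputs.

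Write its sides as $\varepsilon_{ij}=(\ell_i+\ell_j)/2$, where all $\ell_i>0$. With $y_i(t)=f_i(t-\ell_i/2)$, equation (2) becomes

$$y_i(t+\ell_i)=\Big[U_i-\sum_{j\ne i}y_j(t)\Big]_+.\tag{G1}$$

*Sides with rational ratios.* Scale time so that the $\ell_i$ are integers, and scale inputs so that $\max_iU_i=1$. Consider integer times, and put $e_t=1-\sum_iy_i(t)$. A convergent solution has $e_t\to0$. From rest, $e_0=1$ and $0\le y_i\le1$.

Let the vector $Y_t$ store $y_i(t')$, for $t\le t'<t+\ell_i$, in coordinate $(i,t'\bmod\ell_i)$. Let $a_t$ be the indicator of the three coordinates $(i,t\bmod\ell_i)$. It is periodic in $t$, say with period $N$. Define the affine space

$$\mathcal A=\{Y:\langle a_t,Y\rangle=1\text{ for all }t\}.$$

First take the tie $U=(1,1,1)$ and any orbit with entries in $[0,1]$. Then

$$Y_{t+1}=Y_t+e_ta_t+w_t,$$

where $w_t\ge0$ vanishes wherever $Y_{t+1}>0$. If $w_t\ne0$, then $e_t<0$, and its nonzero entries have the form $|e_t|-y_i(t)$. Considering one, two or three such entries gives

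$$|w_t|_1\le\max(|e_t|,\,2|e_t|-1).\tag{G2}$$

If $Y_{t+1}\in\mathcal A$, then $2e_t+|w_t|_1=0$. By (G2), $e_t=0$ and $Y_t=Y_{t+1}$. So $\mathcal A$ cannot be entered from outside. Direct expansion also gives, for $Y^*\in\mathcal A$,

$$|Y_{t+1}-Y^*|^2-|Y_t-Y^*|^2=e_t^2-|w_t|^2-2\langle Y^*,w_t\rangle.\tag{G3}$$

We claim there is $\eta_0\in(0,1)$ such that an orbit with $|e_t|\le\eta_0$ for all large $t$ lies in $\mathcal A$. Each step moves $Y$ by at most $\sqrt3|e_t|$. Linear algebra therefore gives

$$\operatorname{dist}(Y_t,\mathcal A)\le C\max_{0\le r<N}|e_{t+r}|.$$

Let $\pi$ be the orthogonal projection onto $\mathcal A$, and let $Y^0\in\mathcal A$ have all entries $1/3$. The vector $a_t$ is normal to $\mathcal A$, and $Y_{t+1}=0$ on the support of $w_t$. Hence, for large $t$,

$$|\pi Y_{t+1}-Y^0|^2-|\pi Y_t-Y^0|^2\le2\langle\pi Y_{t+1}-Y^0,w_t\rangle\le2\big(C\eta_0-\tfrac13\big)|w_t|_1.$$

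For small $\eta_0$, this gives $\sum_t|w_t|_1<\infty$, so $\pi Y_t$ converges to some $Y^*\in\mathcal A$. Then (G3) gives $\sum_te_t^2<\infty$, so $Y_t\to Y^*$.

Eventually $w_t$ is supported where $Y^*=0$. By (G2) and (G3), $|Y_t-Y^*|$ is then nondecreasing. As it tends to zero, it is eventually zero. Since $\mathcal A$ cannot be entered, the claim follows.

Now suppose that solutions from rest converge for a sequence of inputs tending to $(1,1,1)$. Each has a last time at which $|e_t|\ge\eta_0$. Start the orbits at those times. Pass to a subsequence along which the times agree modulo $N$ and the states converge. The limit is an orbit for the tie, with $|e|\ge\eta_0$ initially and $|e|\le\eta_0$ afterwards. This contradicts the claim, and proves Theorem 3(b).

*Other sides.* We construct a periodic solution for $U=(3,2,2)$. First, the neurons can be labeled so that

$$\ell_1\notin\mathbb Za+\mathbb Zb,\qquad a=\ell_1+\ell_2,\quad b=\ell_1+\ell_3.$$

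Indeed, failure for label $i$ gives an integer vector $m$ with $m\cdot\ell=0$ and $m_j+m_l-m_i=1$. The lattice of integer relations among the $\ell_i$ has rank at most one. If all labels failed, its generator would satisfy $m_j+m_l-m_i=\pm1$ for all $i$. Up to sign, it would be $(1,1,1)$ or a coordinate vector. Neither is orthogonal to $\ell$.

Consider the closed subgroup of $(\mathbb R/\mathbb Z)^2$ generated by $(a,\ell_1)/(a+b)$. It contains a point $(0,\alpha)$ with $\alpha\ne0$. Otherwise its second coordinate would be a character of the first, hence an integer multiple of it, giving $\ell_1\in\mathbb Za+\mathbb Zb$.

Write $\|\cdot\|$ for distance to the integers, and put $\rho=\|\alpha\|/4$. We can then choose $\omega\in\mathbb Z/(a+b)$ and a real $\kappa$ with

$$\omega a\equiv\kappa,\qquad\omega b\equiv-\kappa\pmod1,\qquad|\kappa|\le\rho/4,\qquad\|\omega\ell_1\|>3\rho.$$

Define $g(z)=\min(2,[\rho-\|z\|]_+/|\kappa|)$. If $\kappa=0$, let $g$ equal 2 for $\|z\|<\rho$ and 0 elsewhere. Checking each linear piece gives

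$$g(z)=\min\big(2,\,[g(z+\kappa)+g(z-\kappa)-1]_+\big).$$

Set $y_j(t+\ell_j)=g(\omega t)$ for $j=2,3$, and define $y_1$ by (G1). The identity above says that $[2-y_1(t)]_+=g(\omega t)$. Moreover $\|\omega\ell_j\|>2\rho$ for $j=2,3$, so $y_2(t)=y_3(t)=0$ whenever $g(\omega t)>0$.

Thus (G1) holds for all three neurons. The two inferior neurons fire during an interval in every period, so the network does not maximize. This completes Theorem 3(a). QED.
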